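# A one-induction proof of the stationary gradient theorem for Simple Recurrent Networks with finite precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitarchuk, Emonet, Eyraud and Habrard showed that a sufficiently saturated Simple Recurrent Network (SRN) is the center of a ball of parameters in which gradient steps are lost to rounding. Their proof combines a perturbation expansion of the hidden state with a count of back propagation paths. In this paper we replace both by one short induction. We keep their saturation threshold, their radius and their bound on the steps, and we use only elementary calculus. We also show that the printed statement is false without three qualifications that are implicit in its proof. Our theorem covers every case that this proof covers, and allows larger decoders and smaller learning rates.

## 1 Introduction

Recurrent networks are difficult to train when their gradients vanish (Bengio et al., 1994; Pascanu et al., 2013). In finite precision a small gradient can stop training altogether, since the update of a parameter may fall below its last digit. Mitarchuk et al. (2024a, Theorem 16) quantify this effect for saturated SRNs, with constants that do not depend on the length of the inputs.

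Their proof, the only one we know of, has two parts. The first, adapted from Mitarchuk et al. (2024b), shows that saturation survives a perturbation of the parameters. One induction expands the perturbed hidden state as a sum of matrix products, another bounds this sum by a geometric series, and a further lemma converts between two saturation thresholds. The second part unrolls the network, writes the gradient as a sum over paths, counts the paths and sums another geometric series.

Both parts measure how the hidden state varies with the parameters. We therefore compare *two arbitrary networks of the ball*. Placing one of them at the center gives saturation, and letting them approach each other gives the gradient bound. Our contributions are:

- We prove, in one induction, that the hidden state is a Lipschitz function of the encoder on the whole ball. No expansion, path count or series is needed.
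- We deduce the stationary gradient theorem, with its original constants, by one application of the chain rule.
- We give one-neuron examples showing that none of the three qualifications in our statement can be removed.

Section 2 fixes the notation. Section 3 states the Lipschitz estimate. Section 4 states the main theorem and compares it with the printed version. Section 5 contains a discussion and the related works. The complete proofs are in Appendices A and B.

## 2 Preliminaries

We work in the model of Mitarchuk et al. (2024a). As in their proofs, hidden states and derivatives are those of the real-valued network, and rounding occurs when a parameter is updated.

### 2.1 Elements of linear algebra

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\oplus$ for concatenation. For $\mathbf A\in\mathbb R^{h\times(u+h+1)}$ we set

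$$\nu(\mathbf A):=\max\big\{\|\mathbf A(\mathbf x\oplus\mathbf h\oplus1)\| \;:\; \mathbf x\in\mathbb R^u,\ \|\mathbf x\|\le1,\ \mathbf h\in[-1,1]^h\big\}.$$

The vectors $\mathbf x\oplus\mathbf h\oplus1$ have norm at most $\sqrt{2+h}\le1+\sqrt h$ and coordinates in $[-1,1]$. Hence

$$\nu(\mathbf A)\le(1+\sqrt h)\|\mathbf A\|_F,\qquad \nu(t\mathbf E_{ij})\le|t|, \tag{1}$$

where $\mathbf E_{ij}$ has a 1 in position $(i,j)$ and zeros elsewhere.

### 2.2 Elements of floating-point arithmetic

Floats have $M$ mantissa digits in base $B\ge2$. An addition aligns the smaller operand with the larger one and discards the digits that no longer fit. Thus, for a non-zero float $p$,

$$|s|<B^{\lfloor\log_B|p|\rfloor-M+1}\quad\Longrightarrow\quad p-s\text{ evaluates to }p. \tag{2}$$

The threshold in (2) is the weight of the last digit of $p$.

### 2.3 Elements of recurrent networks

Let $\sigma(t)=1/(1+e^{-t})$, applied coordinatewise to vectors. Its derivative $\sigma'=\sigma(1-\sigma)$ is even, is strictly decreasing on $[0,\infty)$, and satisfies $\sigma'(t)\le\min\{1/4,e^{-|t|}\}$.

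**Definition 1 (SRN, saturation)** *Fix $\mathbf h_0\in[-1,1]^h$. A word is a sequence $\omega=(\mathbf x_1,\dots,\mathbf x_T)$ in $\mathbb R^u$ with $T\ge1$ and $\|\mathbf x_k\|\le1$. On this word, an encoder matrix $\mathbf A$ produces, starting from $\mathbf h_0$,*

$$\mathbf a_k(\mathbf A)=\mathbf A\big(\mathbf x_k\oplus\mathbf h_{k-1}(\mathbf A)\oplus1\big),\qquad \mathbf h_k(\mathbf A)=\sigma(\mathbf a_k(\mathbf A)).$$

*The parameters $\theta$ of an SRN $\mathcal R_\theta$ form an encoder $\mathbf M_h=[\mathbf U\ \mathbf W\ \mathbf b]$ and a decoder $[\mathbf V\ c]$. Its output is the scalar $\mathcal R_\theta(\omega)=\sigma(\mathbf V\mathbf h_T(\mathbf M_h)+c)$. It is an FP-SRN if its parameters are floats. It is $\beta$-saturated on a set of words if, on these words, every coordinate of every $\mathbf a_k(\mathbf M_h)$ has absolute value greater than $\beta$.*

**Definition 2 (Stationary gradient)** *Fix a non-empty training set $S$ of words with labels in $\{0,1\}$, a differentiable loss $\mathcal L$ and a learning rate $\alpha>0$. The steps of a parameter $p$ are the numbers $s=\alpha\,\partial\mathcal L(\mathcal R_\theta(\omega),y)/\partial p$ for $(\omega,y)\in S$. The parameter is stationary if $p-s$ evaluates to $p$ for all its steps. The network has a stationary gradient if some parameter is stationary.*

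## 3 Lipschitz Stability in Parameters

The following estimate carries the whole argument.

**Theorem 3** *Let $\zeta\ge0$ and $\eta>0$, and let $\mathcal R_\theta$ be $(\zeta+\eta)$-saturated on a word $\omega$. Set*

$$\Delta:=\sigma'\Big(\zeta+\frac\eta2\Big),\qquad r:=\frac\eta2\cdot\frac{1-\Delta\|\mathbf W\|}{2+\sqrt h},\qquad \mathcal B:=\{\mathbf A:\|\mathbf A-\mathbf M_h\|_F\le r\}, \tag{3}$$

*and assume $\Delta\|\mathbf W\|<1$. Then $\lambda:=\big(1-\Delta(\|\mathbf W\|+r)\big)^{-1}$ is well defined and positive, and for all $\mathbf A,\mathbf A'\in\mathcal B$ and $0\le k\le T$,*

$$\|\mathbf h_k(\mathbf A)-\mathbf h_k(\mathbf A')\|\le\Delta\lambda\,\nu(\mathbf A-\mathbf A'). \tag{4}$$

The proof is in Appendix B. The estimate at time $k-1$ keeps the entire ball saturated at time $k$. The slope of $\sigma$ is then at most $\Delta$, which gives the estimate at time $k$.

## 4 Finite Precision SRN and Stationary Gradient

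### 4.1 A condition for stationarity

**Theorem 4** *Let $\mathcal R_\theta$ be an FP-SRN, and let $S,\mathcal L,\alpha$ be as in Definition 2. Let $m^*$ and $\underline m$ be the largest and the smallest absolute value of a non-zero parameter, and set $\varepsilon:=B^{\lfloor\log_B\underline m\rfloor-(M+1)}$. Assume that:*

1. *$|\partial_x\mathcal L(x,y)|\le\rho_L$ for all $x\in[0,1]$ and $y\in\{0,1\}$.*
2. *For some $\eta>0$, $\mathcal R_\theta$ is $(\zeta+\eta)$-saturated on $S$, where*
$$\zeta=\ln\frac{1+\sqrt{1-4z}}{1-\sqrt{1-4z}},\qquad z=\frac{4}{\alpha Kh\rho_L}\,\frac{\varepsilon}{1+\varepsilon},\qquad K=\max\{m^*+\eta/2,\|\mathbf W\|\}.$$
3. *$\alpha\rho_L\ge\min\{4,8\varepsilon\}$.*

*With $r$ as in (3), let $\mathcal R_{\theta+\vartheta}$ be any FP-SRN such that $\|\vartheta_{Encoder}\|_F\le r$ and $\|\mathbf V+\vartheta_{\mathbf V}\|\le hK$. Then:*

*(a) Every step of every encoder parameter of $\mathcal R_{\theta+\vartheta}$ has absolute value less than $2\varepsilon$, and less than $\varepsilon$ if $\alpha\rho_L\ge4$.*

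*(b) Every encoder parameter of $\mathcal R_{\theta+\vartheta}$ of absolute value at least $\underline m/B$ is stationary. If $\alpha\rho_L\ge4$, then $\underline m/B^2$ suffices.*

*(c) $\mathcal R_{\theta+\vartheta}$ has a stationary gradient. If $\|\vartheta_{Encoder}\|_F\le\underline m/2$, then all the encoder parameters that are non-zero in $\theta$ are stationary.*

Appendix A contains the proof. We let $\mathbf A'$ tend to $\mathbf A$ in (4), multiply by the derivatives of the decoder and of the loss, and compare the result with (2).

### 4.2 How does this compare with the printed statement?

Assumptions 1 and 2, the constant $\varepsilon$ and the radius $r$ are those of Mitarchuk et al. (2024a, Theorem 16), whose $\psi$ is our $\alpha K$. In both statements the definition of $\zeta$ presupposes $z\le1/4$. Both conclusions concern the encoder, as the remark following their theorem specifies. There are three differences.

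**The decoder.** The printed statement leaves the decoder unrestricted, but its proof takes the whole vector $\vartheta$ of norm at most $r$. In that case $\|\mathbf V+\vartheta_{\mathbf V}\|\le\sqrt h\,m^*+\eta/2\le hK$, so our condition holds. We do not restrict the output bias.

**The non-zero parameters.** The original proof ends with the bound $\varepsilon$ on the steps, which is in (a), and infers that all non-zero parameters are stationary. This inference requires that $\vartheta$ has not almost cancelled them, and (b) is what the bound gives through (2). The issue does not arise for the automaton-simulating networks to which the theorem is applied in that paper. There $\underline m=J$ and a coordinate of $\mathbf a_1$ equals $J$, so $\eta<J$ and $r<\underline m/6$. Part (c) then applies in full on the whole ball.

**The learning rate.** With $q=zhK$, the original proof uses $q<1$ and $q/(1-q)\le4\varepsilon/(\alpha\rho_L)$. These two inequalities hold exactly when $\alpha\rho_L\ge4$. Assumption 3 is weaker.

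### 4.3 Three one-neuron examples

We now show that each qualification is needed. These examples play no part in the proof of Theorem 4. Take $B=2$, $M=23$, $h=u=1$, $\mathbf h_0=1/2$, $\mathcal L(x,y)=x$, $\rho_L=1$, and a single training word whose letters all equal 1.

For the first two examples, let $(U,W,b,V,c)=(1,0,-33,32,0)$, $T=1$, $\alpha=4$ and $\eta=6$. Then $\varepsilon=2^{-24}$, $K=36$, $r=1$ and $\zeta\le\ln(1/z)<21$. Since $|a_k|\ge32$ on every word, Assumptions 1–3 hold.

**An unrestricted decoder.** Replace $V$ by $2^{46}$ and set $t=2^{46}\sigma(-32)\approx0.891$. The steps of $U$ and $b$ both equal $4\sigma'(t)\,t\,\sigma(32)>0.7$. Neither parameter is stationary.

**An almost cancelled parameter.** Instead, replace $U$ by $2^{-23}$, a change of less than $r$. Its step is $128\,\sigma'(32h_1)\,\sigma'(-33+2^{-23})>10^{-13}$. Its last digit has weight $2^{-45}<3\cdot10^{-14}$, so this non-zero parameter is not stationary.

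**A very small learning rate.** Let $\delta=2^{-10}$, $(U,W,b,V,c)=(0,4,-2-\delta,4,-2)$, $T=8$, $\eta=\delta/2$ and $\vartheta=0$. Then $\varepsilon=2^{-23}$ and $K=4+\delta/4$. Choose $\alpha=16\varepsilon/(K(1+\varepsilon))>3.9\varepsilon$, so that $z=1/4$, $\zeta=0$ and $r>0$.

We have $a_1=-\delta$ and $a_{k+1}=2\tanh(a_k/2)-\delta$. Thus $-k\delta\le a_k\le-\delta$, and Assumptions 1 and 2 hold. All arguments of $\sigma$, including that of the output, lie in $[-8\delta,0]$, where $4\sigma'\ge\gamma:=1-2^{-16}$. From $\partial_ba_1=1$ and $\partial_ba_{k+1}=1+4\sigma'(a_k)\partial_ba_k$ we get $\partial_ba_8\ge8\gamma^7$. The step of $b$ is therefore at least $2\gamma^9\alpha>7\varepsilon$, whereas its last digit has weight $4\varepsilon$. So $b$ is not stationary, and the constant 8 in Assumption 3 cannot be lowered to 3.9.

## 5 Discussion

We obtained the persistence of saturation and the smallness of the gradient from a single inequality. Comparing two arbitrary points of the ball replaces $\|\mathbf W\|$ by $\|\mathbf W\|+r$ in the recursion. The original radius can absorb this loss, because its denominator is $2+\sqrt h$ while (1) only requires $1+\sqrt h$.

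The bound on the steps holds for each sample, so it also holds for mini-batch averages. Once the assumptions are met for some $\alpha$, it holds on the same ball for every smaller learning rate. Like the original result, it does not account for rounding errors inside the computation of the gradient.

**Related works**

The main theorem, its constants and the rounding argument are due to Mitarchuk et al. (2024a). The idea of spending part of the saturation margin on a perturbation comes from Mitarchuk et al. (2024b). Earlier, Omlin & Giles (1996) and Carrasco et al. (2000) encoded automata stably by keeping sigmoid units near their extreme values at every time step.

The splitting in Equation (6) below is the standard one for contractions that depend on a parameter. Miller & Hardt (2019) use contraction estimates to study globally stable recurrent models. Ribeiro et al. (2020, Theorem 1) bound gradients through Lipschitz constants propagated forward in time, an approach they relate to the forward differentiation of Williams and Zipser. Their length-independent bound assumes that trajectories stay in a convex set on which the transition map is contractive. Here the saturated region is not convex, and confinement to it has to be proved. What we add is that one induction proves the confinement and the Lipschitz bound together, on the full ball of the original theorem.

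## A Proof of Theorem 4

**Proof** Set

$$q:=zhK=\frac{4\varepsilon}{\alpha\rho_L(1+\varepsilon)},\qquad \kappa:=(1+\varepsilon)(1-q)=1+\varepsilon-\frac{4\varepsilon}{\alpha\rho_L}.$$

Assumption 3 gives $\kappa\ge1/2$, so $q<1$. Moreover $\kappa\ge1$ if $\alpha\rho_L\ge4$.

Since $\sigma(\zeta)=(1+\sqrt{1-4z})/2$, we have $\sigma'(\zeta)=z$, and so $\Delta<z$. With $\|\mathbf W\|\le hm^*$ this gives $\Delta(\|\mathbf W\|+\eta/2)\le\Delta hK<q$. Thus Theorem 3 applies to every word of $S$, and $\lambda<1/(1-q)$ because $r\le\eta/2$.

(a) For $\mathbf A$ in the interior of $\mathcal B$, take $\mathbf A'=\mathbf A+t\mathbf E_{ij}$ in (4), divide by $|t|$ and let $t\to0$. By (1), $\|\partial\mathbf h_T/\partial A_{ij}\|\le\Delta\lambda$. Since $\mathbf h_T$ is smooth and $r>0$, this bound extends to all of $\mathcal B$. By the chain rule, every step $s$ of an encoder parameter satisfies

$$|s|\le\alpha\rho_L\cdot\frac14\cdot\|\mathbf V+\vartheta_{\mathbf V}\|\cdot\Delta\lambda<\frac{\alpha\rho_L}{4}\cdot\frac{q}{1-q}=\frac\varepsilon\kappa .$$

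(b) The threshold in (2) is at least $B\varepsilon\ge2\varepsilon$ when $|p|\ge\underline m/B$, and at least $\varepsilon$ when $|p|\ge\underline m/B^2$. The claim follows from (a).

(c) If an encoder coordinate $i$ satisfies $\theta_i\ne0$ and $|\vartheta_i|\le|\theta_i|/2$, then $|\theta_i+\vartheta_i|\ge\underline m/2\ge\underline m/B$, so it is stationary by (b). This proves the second claim.

For the first claim, saturation and (1) give $\eta<\|\mathbf a_1(\mathbf M_h)\|\le(1+\sqrt h)\|\mathbf M_h\|_F$. Hence $\|\vartheta_{Encoder}\|_F\le r<\|\mathbf M_h\|_F/2$, and some encoder coordinate satisfies $|\vartheta_i|<|\theta_i|/2$. ∎

## B Proof of Theorem 3

**Proof** We have $r>0$ and $\Delta\eta/2\le(\eta/2)e^{-\eta/2}\le1$. By the definition of $r$,

$$\frac\eta2\big(1-\Delta(\|\mathbf W\|+r)\big)=\Big(2+\sqrt h-\frac{\Delta\eta}2\Big)r\ge(1+\sqrt h)\,r .$$

So $\lambda$ is well defined and positive, and by (1),

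$$\lambda\,\nu(\mathbf A-\mathbf M_h)\le\eta/2\qquad\text{for all }\mathbf A\in\mathcal B. \tag{5}$$

We prove (4) by induction on $k$, for all pairs in $\mathcal B$ at once. For $k=0$ the left side is zero. Assume (4) at time $k-1$. The middle block $\mathbf W'$ of $\mathbf A'$ satisfies $\|\mathbf W'\|\le\|\mathbf W\|+r$, and

$$\mathbf a_k(\mathbf A)-\mathbf a_k(\mathbf A')=(\mathbf A-\mathbf A')\big(\mathbf x_k\oplus\mathbf h_{k-1}(\mathbf A)\oplus1\big)+\mathbf W'\big(\mathbf h_{k-1}(\mathbf A)-\mathbf h_{k-1}(\mathbf A')\big). \tag{6}$$

Therefore

$$\|\mathbf a_k(\mathbf A)-\mathbf a_k(\mathbf A')\|\le\big(1+(\|\mathbf W\|+r)\Delta\lambda\big)\,\nu(\mathbf A-\mathbf A')=\lambda\,\nu(\mathbf A-\mathbf A'). \tag{7}$$

Taking $\mathbf A'=\mathbf M_h$ and using (5), we see that $\mathbf a_k(\mathbf A)$ is within $\eta/2$ of $\mathbf a_k(\mathbf M_h)$ for every $\mathbf A\in\mathcal B$. By saturation, each coordinate of $\mathbf a_k$ is therefore either greater than $\zeta+\eta/2$ on all of $\mathcal B$, or less than $-\zeta-\eta/2$ on all of $\mathcal B$. On each of these half-lines $\sigma$ is $\Delta$-Lipschitz. Applying $\sigma$ coordinatewise thus turns (7) into (4) at time $k$. ∎
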